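\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\se}{\sigma_\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A sharp overfitting threshold for affine-diffeomorphic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The large-sample behavior of FineMorphs regression is determined. For Mat\'ern kernels of order $\nu>2$ and inputs of dimension $d>2\nu$, the normalization factor $\sigma^2$ of the objective has a sharp threshold, an explicit multiple of $N/\log^2N$. Above the threshold, global minimizers are consistent provided $\sigma^2=o(N)$. Below it, and in particular at the proposed order $\sqrt N$, every global minimizer fits the noise and is inconsistent. No choice of $\sigma$ gives better than a logarithmic rate of convergence, even for a linear regression function, although local minimizers with nearly minimax error exist. The proofs rest on an estimate, sharp up to constant factors, of the metric entropy of the predictors of given cost.
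\end{abstract}

\maketitle

\section{Introduction}

We determine when the FineMorphs regression model of \citet{LY} is statistically consistent. The model applies an affine map to the input, deforms the result by diffeomorphisms, and reads the response through a second affine map. It is trained by least squares, with the kinetic energy of the deformations as a penalty. Our question is whether this penalty prevents overfitting, and how heavily it must be weighted to do so.

The penalty is the integral of a squared reproducing kernel Hilbert space (RKHS) norm along a flow, and for small deformations the method resembles kernel ridge regression. For large deformations the resemblance fails. A flow can separate nearby points exponentially fast, so a perturbation that costs almost nothing can be enlarged to unit size at a logarithmic price. Among the perturbations that can be enlarged in this way is one that records the noise in all $N$ training responses.

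Diffeomorphic learning was introduced by \citet{Y20}, who raised the question of overfitting and addressed it experimentally. A related variational model is studied by \citet{Ow}. Statistical guarantees are known for flows constrained to fixed norm balls \citep{MRWZ} and for registration with a fixed regularization weight \citep{dL}. \citet{EGPZ} give a logarithmic lower bound on the size of an interpolating control, and \citet{CLLS} identify the time needed to approximate a map with a geodesic distance. We know of no earlier consistency or inconsistency theorem for the penalized diffeomorphic regression estimator.

The closest results concern interpolants of minimal, or nearly minimal, Sobolev norm, which are inconsistent in fixed dimension \citep{RZ,Bu,HHLS,KSNM}. Those results use the Sobolev norm to bound the width of the spike around each training point. No comparable bound is available here, because the derivatives of a flow can grow much faster than those of a Sobolev interpolant. Moreover, an error of a constant factor in the length of the flow changes its capacity by a power of $N$.

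We obtain three main results. First, we find the metric entropy of the set of predictors of cost at most $\rho^2$, up to constant factors and uniformly in $\rho$ (Theorem~\ref{th:entropy}). Second, we locate the transition between consistency and inconsistency, including its leading constant (Theorem~\ref{th:threshold}). The weight proposed by \citet{LY} lies asymptotically on the inconsistent side. Third, we show that global minimizers converge no faster than a power of $1/\log N$, however the weight is chosen (Theorem~\ref{th:rate}). The same objective nevertheless has local minimizers whose error is arbitrarily close to the minimax rate (Theorem~\ref{th:local}).

These results cover the baseline model of \citet{LY} and their coarse-to-fine sequences for inputs of dimension $d\ge8$. A weaker statement, for the error at the design points, holds in every dimension and for general sequences (Theorem~\ref{th:general}). The proofs are in the appendices.

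\section*{Notation}

Inputs lie in $I=[0,1]^d$. We put $D=d+1$ and write points of $\R^D$ as $z=(x,u)$, with $u\in\R$ the dummy coordinate. The symbol $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a derivative, and $\|M\|$ is the Frobenius norm of a matrix. For a set $\cF$ of functions, $\cH(\delta,\cF)$ is the logarithm of the least number of balls of radius $\delta$, in the supremum norm, that cover $\cF$. The centers can be taken in $\cF$ if the radius is doubled.

Positive constants $c,C$ may change from line to line. They may depend on the model, the law of the data and quantities declared fixed, but never on $N$, $\rho$, $\delta$ or the regularization weight. ``With high probability'' means with probability tending to one as $N\to\infty$.

\section{Model}

Except in Section~\ref{sec:general}, we consider the sequence AD$^m$A with one dummy dimension and scalar response:
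\begin{equation}\label{eq:model}
f(x)=w^T\,\phi_m\circ\cdots\circ\phi_1(Mx+b_0)+b_1,\qquad x\in I.
\end{equation}
Here $M$ is a $D\times d$ matrix, $w,b_0\in\R^D$, $b_1\in\R$, and $\phi_q$ is the time-one flow of $v_q\in L^2([0,1],V_q)$. (Padding $x$ with a zero only adds to $M$ a column that vanishes at the optimum.) A \emph{predictor} is a function \eqref{eq:model} together with its parameters.

The space $V_q$ is the RKHS of vector fields on $\R^D$ with kernel $k_\nu(|z-z'|/h_q)\mathrm I_D$. The widths $h_q>0$ are arbitrary, and
\[
k_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu\mathsf K_\nu(r)
\]
is the Mat\'ern function, of a fixed order $\nu>2$. Up to equivalence of norms, $V_q$ is the Sobolev space $H^p(\R^D,\R^D)$ with $p=\nu+D/2$. Our results involve the constants
\begin{equation}\label{eq:constants}
\beta=\nu+\frac d2,\qquad \kappa_q^2=\frac1{2(\nu-1)h_q^2},\qquad \kappa^2=\sum_{q=1}^m\kappa_q^2 .
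\end{equation}
The number $\beta$ is the Sobolev order of the same kernel on $\R^d$, and $\kappa_q$ is the largest rate at which a field of norm one in $V_q$ can stretch a vector. The baseline of \citet{LY} has $m=1$, $\nu=7/2$ and $h_1=1/2$, so that $\kappa^2=4/5$.

\section{Objective Function}

For a fixed $\lambda>0$, the cost of a predictor is
\[
\cC(f)=\sum_{q=1}^m\int_0^1\|v_q(t)\|_{V_q}^2\,dt+\lambda\big(\|M\|^2+|w|^2\big).
\]
The FineMorphs objective is $\cC(f)+\sigma^{-2}\sum_{k=1}^N(y_k-f(x_k))^2$. After multiplication by $\tau=\sigma^2/N$, it becomes
\begin{equation}\label{eq:objective}
\cL_N(f)+\tau\,\cC(f),\qquad \cL_N(f)=\frac1N\sum_{k=1}^N(y_k-f(x_k))^2 .
\end{equation}
Global minimizers exist for every $\tau>0$ \citep[Appendix A]{LY}. We denote any of them by $\hat f$.

We use the following hypotheses.
\begin{enumerate}[label=(H\arabic*),wide]
\item The inputs $x_k$ are independent, with a common law $\mu$ that has a bounded density on $I$.
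\item The responses are $y_k=f_0(x_k)+\varepsilon_k$, with $f_0$ bounded and measurable. The $\varepsilon_k$ are i.i.d., independent of the inputs, centered and sub-Gaussian, with variance $\se^2>0$.
\item $d>2\nu$.
\end{enumerate}
For $\nu=7/2$, (H3) reads $d\ge8$, as in seven of the nine benchmarks of \citet{LY}. The prediction error and the error at the design points are
\[
\cR(f)=\int(f-f_0)^2\,d\mu,\qquad \cR_N(f)=\frac1N\sum_{k=1}^N(f(x_k)-f_0(x_k))^2 .
\]

\section{Capacity}

For $\rho\ge1$, let $\cF_\rho$ be the set of predictors with $\cC(f)\le\rho^2$ and $\inf_I|f|\le\rho$. The second condition only serves to bound the unpenalized offset $b_1$. The size of $\cF_\rho$ is governed by the \emph{gain}
\[
G(\rho)=\sqrt\rho\;e^{\kappa\rho}.
\]
The exponential comes from the flows and the square root from $w$. Our first statement holds in every dimension.

\begin{theorem}\label{th:interp}
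For every $A\ge1$ there are $c,\rho_0>0$ with the following property. Let $x_1,\dots,x_n\in I$ be distinct, and put $r_k=\min\{1,\frac12\min_{l\neq k}|x_k-x_l|\}$. If $\rho\ge\rho_0$ and
\[
\max_k|y_k|\le A\sqrt\rho,\qquad S:=\Big(\sum_ky_k^2\,r_k^{-2\nu}\Big)^{1/2}\le c\,G(\rho),
\]
then some predictor of cost at most $\rho^2$ satisfies $f(x_k)=y_k$ for all $k$.
\end{theorem}

The construction writes a very small copy of the responses in the dummy coordinate, and then stretches that coordinate at the largest possible rate. The next theorem shows that, under (H3), no other use of the flow is more productive.

\begin{theorem}\label{th:entropy}
Assume {\rm(H3)}. There are $c,C,\rho_0>0$ such that, for all $\rho\ge\rho_0$ and $0<\delta\le1$,
\[
c\Big(\frac{G(\rho)}\delta\Big)^{d/\beta}\le\cH(\delta,\cF_\rho)\le C\Big(\frac{G(\rho)}\delta\Big)^{d/\beta}.
\]
\end{theorem}

Thus $\cF_\rho$ has the entropy of a ball of radius $G(\rho)$ in $H^\beta(I)$. The obstacle to the upper bound is that a flow can stretch and fold the input hyperplane before it writes information on it, which creates more room. We show that the room gained is worth less than the amplification lost in the meantime. The absence of logarithmic factors in the theorem is what will allow us to exclude benign overfitting.

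\section{Consistency Threshold}

Define
\[
\gamma=\frac{\beta}{d\kappa},\qquad \tau_N=\frac{\se^2}{(\gamma\log N)^2}.
\]
In terms of the original normalization factor, $\tau=\tau_N$ corresponds to
\[
\sigma^2=\se^2\,\kappa^2\Big(\frac{2d}{2\nu+d}\Big)^2\frac N{\log^2N}.
\]

\begin{theorem}\label{th:threshold}
Assume {\rm(H1)--(H3)} and fix $\eta\in(0,1)$.
\begin{enumerate}[label={\rm(\roman*)},wide]
\item For every $\alpha>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-\alpha$, every minimizer for every $\tau\le(1-\eta)\tau_N$ satisfies
\[
\cL_N(\hat f)\le\alpha\qquad\text{and}\qquad\cR(\hat f)\ge c .
\]
\item There is $a>0$ such that, with high probability, every minimizer for every $\tau\ge(1+\eta)\tau_N$ satisfies
\[
\cR(\hat f)+\tau\,\cC(\hat f)\le\inf_f\big\{\cR(f)+\tau\,\cC(f)\big\}+N^{-a}.
\]
In particular, $\cR(\hat f)\to0$ in probability if, in addition, $\tau\to0$.
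\end{enumerate}
\end{theorem}

The transition is abrupt. Just above $\tau_N$ the estimator fits a vanishing fraction of the noise, and just below it the estimator fits all but a vanishing fraction. The threshold does not depend on $\lambda$, $\mu$ or $f_0$.

The training procedure of \citet{LY} starts from a value of $\sigma^2$ of order $\sqrt N$ and can only decrease it. Any such rule falls under (i) for large $N$.

\section{Convergence Rates}

Consistency thus requires a weight so large that its bias decays only logarithmically. The next bound holds for all weights simultaneously, so it also applies to a weight chosen on a validation set, or with knowledge of $f_0$.

\begin{theorem}\label{th:rate}
Assume {\rm(H1)--(H3)}, and that $f_0$ is not $\mu$-almost everywhere constant. For every $\alpha>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-\alpha$, every minimizer for every $\tau>0$ satisfies
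\[
\cR(\hat f)\ge c\,(\log N)^{-8}.
\]
If $f_0$ is itself a predictor, as every smooth function is, the bound improves to $c(\log N)^{-4}$. In that case $\tau=2\tau_N$ gives $\cR(\hat f)\le C(\log N)^{-2}$ with high probability.
\end{theorem}

For comparison, the minimax rate for regression functions of smoothness $\beta$ is
\[
e_N=N^{-2\beta/(2\beta+d)}
\]
\citep{St}, and ridge regression with the same kernel attains it on balls of $H^\beta(I)$ \citep[Chapter 10]{vdG}.

\section{Local Minimizers}

The failure described above is one of global minimization, and it can be avoided within the same model.

\begin{theorem}\label{th:local}
Assume {\rm(H1)--(H3)}. Let $f_0$ be a predictor, fix $\rho$ with $\rho^2>\cC(f_0)$, and let $\tau$ depend on $N$ with $\tau/e_N\to\infty$. Let $\check f$ minimize \eqref{eq:objective} subject to $\cC(f)\le\rho^2$. With high probability, the constraint is inactive, so that $\check f$ is a local minimizer of \eqref{eq:objective}, and $\cR(\check f)\le C\tau$.
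\end{theorem}

Since $2\beta>d$, the theorem applies to $\sigma^2=\sqrt N$. For this value, the objective has a local minimizer with error $O(N^{-1/2})$, while the error of every global minimizer stays bounded away from zero.

\section{General Sequences}\label{sec:general}

Consider now an arbitrary sequence $A_m\circ\phi_m\circ A_{m-1}\circ\cdots\circ\phi_1\circ A_0$ with scalar output, in which $\phi_q$ acts on $\R^{d_q}$ and $d_1>d$. The kernels are Mat\'ern of order $\nu>2$. The modules $A_0$ and $A_m$ are free, and each inner affine module is either free or fixed to the identity. Each free affine module adds $\lambda$ times the squared Frobenius norm of its matrix to the cost.

\begin{theorem}\label{th:general}
Assume {\rm(H1)} and {\rm(H2)}, with any $d\ge1$. There is $C$ such that the conclusion of Theorem~\ref{th:threshold}{\rm(ii)} holds for $\tau\ge C/\log^2N$. If $f_0$ is smooth and not $\mu$-almost everywhere constant, there is $c>0$ such that, with high probability, every minimizer for every $\tau>0$ satisfies $\cR_N(\hat f)\ge c(\log N)^{-4}$.
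\end{theorem}

\section{Discussion}

Our theorems concern the continuous-time variational problem. The implementation of \citet{LY} uses ten Euler steps per module, perturbs the dummy coordinate randomly, and runs a descent method from a small initialization. Their experiments are therefore not in conflict with Theorem~\ref{th:threshold}. In addition, $\sqrt N$ and $N/\log^2N$ are equal near $N=5500$, so the two scalings are close at the size of most of the benchmarks. Theorem~\ref{th:local} suggests that the method succeeds because it finds a good local minimizer, but we do not prove that the algorithm does so.

Hypothesis (H3) enters twice, with the same inequality. It ensures that folding the hyperplane does not increase capacity, and that the cost of interpolating a random sample is not dominated by its closest pairs of points. When $d\le2\nu$, or when there are free inner affine modules, we have neither the exact threshold nor a lower bound on the prediction error $\cR$. We also do not decide consistency when $\tau/\tau_N\to1$.

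\section{Summary}

In the FineMorphs model, $N$ noisy responses can be fitted at cost $(\gamma\log N)^2$, to leading order, and no appreciable part of the noise can be fitted for less. Comparing this cost with the noise variance gives a sharp threshold for the regularization weight. Global minimizers are inconsistent below the threshold and converge logarithmically slowly above it. A bound on the cost, imposed in addition to the penalty, restores nearly minimax rates.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2017)]{BFT} P.~Bartlett, D.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS} 30, 2017.

\bibitem[Bauer and Maor(2021)]{BM} M.~Bauer and C.~Maor. Can we run to infinity? The diameter of the diffeomorphism group with respect to right-invariant Sobolev metrics. \emph{Calc. Var. Partial Differential Equations} 60, 2021.

\bibitem[Bergh and L\"ofstr\"om(1976)]{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces}. Springer, 1976.

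\bibitem[Birman and Solomyak(1967)]{BS} M.~Birman and M.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.

\bibitem[Bruveris and Vialard(2017)]{BV} M.~Bruveris and F.-X.~Vialard. On completeness of groups of diffeomorphisms. \emph{J. Eur. Math. Soc.} 19, 2017. arXiv:1403.2089.

\bibitem[Buchholz(2022)]{Bu} S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT}, 2022.

\bibitem[Calegari and Freedman(2006)]{CF} D.~Calegari and M.~Freedman. Distortion in transformation groups. \emph{Geom. Topol.} 10, 2006.

\bibitem[Carter et~al.(1978)]{Ca} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky and M.~Wegman. Exact and approximate membership testers. \emph{STOC}, 1978.

\bibitem[Cheng et~al.(2026)]{CLLS} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

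\bibitem[de~Lara et~al.(2023)]{dL} L.~de~Lara, A.~Gonz\'alez-Sanz and J.-M.~Loubes. Diffeomorphic registration using Sinkhorn divergences. \emph{SIAM J. Imaging Sci.} 16, 2023.

\bibitem[Esteve et~al.(2020)]{EGPZ} C.~Esteve, B.~Geshkovski, D.~Pighin and E.~Zuazua. Large-time asymptotics in deep learning. arXiv:2008.02491, 2020.

\bibitem[Haas et~al.(2023)]{HHLS} M.~Haas, D.~Holzm\"uller, U.~von~Luxburg and I.~Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS} 36, 2023.

\bibitem[Karhadkar et~al.(2026)]{KSNM} K.~Karhadkar, A.~Sietsema, D.~Needell and G.~Mont\'ufar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

\bibitem[Lohr and Younes(2023)]{LY} M.~Lohr and L.~Younes. FineMorphs: affine-diffeomorphic sequences for regression. arXiv:2305.17255, 2023.

\bibitem[Marzouk et~al.(2024)]{MRWZ} Y.~Marzouk, Z.~Ren, S.~Wang and J.~Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. \emph{J. Mach. Learn. Res.} 25, 2024.

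\bibitem[Meyer(1992)]{Me} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem[Owhadi(2023)]{Ow} H.~Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. \emph{Physica D} 444, 2023.

\bibitem[Rakhlin and Zhai(2019)]{RZ} A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.

\bibitem[Stone(1982)]{St} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.

\bibitem[Triebel(1997)]{Tr} H.~Triebel. \emph{Fractals and Spectra}. Birkh\"auser, 1997.

\bibitem[van~de~Geer(2000)]{vdG} S.~van~de~Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem[Younes(2020)]{Y20} L.~Younes. Diffeomorphic learning. \emph{J. Mach. Learn. Res.} 21, 2020.

\end{thebibliography}

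\appendix

\section{Interpolation at Logarithmic Cost}\label{app:interp}

We prove Theorem~\ref{th:interp}. Making a map cheap by conjugating it with a contraction is a familiar device for diffeomorphism groups \citep{CF}; see also \citet{BM} for Sobolev metrics. Bumps scaled to nearest-neighbor distances are used as in \citet{RZ}. The additional point here is to lose only a bounded amount of length.

A path of length $R_q=\int\|v_q(t)\|_{V_q}dt$ has energy at least $R_q^2$ on $[0,1]$, and exactly $R_q^2$ when traversed at constant speed. We may therefore use any time parametrization, and keep track of lengths.

Put $g_q(r)=k_{\nu-1}(r/h_q)$. This function is positive and decreasing, and $g_q(r)\ge1-Cr^2$ because $\nu-1>1$. The identity $k_\nu'(r)=-rk_{\nu-1}(r)/(2(\nu-1))$ shows that, in the scalar RKHS, the $i$th partial derivative at the origin is represented by $z\mapsto\kappa_q^2g_q(|z|)z_i$. This function has norm $\kappa_q$. By Euclidean invariance,
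\begin{equation}\label{eq:lip}
|Dv(z)|\le\kappa_q\|v\|_{V_q}\qquad(v\in V_q,\ z\in\R^D).
\end{equation}

\medskip\noindent{\bf Writing the responses.}
Let $\psi:\R^d\to[0,1]$ be smooth, supported in the open unit ball, with $\psi(0)=1$. Let $\chi:\R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. Given $u_1,\dots,u_n\in\R$, set
\[
F(x,u)=\sum_ku_k\,\psi\Big(\frac{x-x_k}{r_k}\Big)\chi\Big(\frac u{r_k}\Big).
\]
The terms have disjoint supports and $r_k\le1$, so $\|F\|_{H^j}^2\le C_j\sum_ku_k^2r_k^{D-2j}$ for each integer $j\ge0$. Interpolating the linear map $(u_k)\mapsto F$ between weighted $\ell^2$ spaces and Sobolev spaces \citep[Chapters 5 and 6]{BL} gives
\[
\|F\|_{H^p}^2\le C\sum_ku_k^2r_k^{-2\nu}.
\]
Suppose that
\begin{equation}\label{eq:small}
\sum_ku_k^2r_k^{-2\nu}\le1 .
\end{equation}
Then $|u_k|\le r_k$. The time-one flow of the field $(0,F)$ therefore sends $(x_k,0)$ to $(x_k,u_k)$ for all $k$, and its length in $V_1$ is at most $C$.

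\medskip\noindent{\bf Amplification.}
Let $g_*=\min_qg_q(\sqrt D)$ and $\omega(t)=1/(g_*(1+t))$. Split $[0,T]$ into $m$ consecutive intervals of lengths $T\kappa_q^2/\kappa^2$. On the $q$th interval, use the field
\[
v(t)(x,u)=g_q(|z|)\,\big(-\omega(t)x,\;u\big)\in V_q .
\]
Its norm is $\kappa_q^{-1}(1+d\,\omega(t)^2)^{1/2}$. Since $\omega^2$ is integrable on $[0,\infty)$, the $q$th piece has length at most $T\kappa_q/\kappa^2+C$.

Along a trajectory, $|x(t)|$ is nonincreasing, $|u(t)|$ is nondecreasing, and $u(t)$ keeps its sign. For fixed $x(0)\in I$, the continuous map $u(0)\mapsto u(T)$ is thus onto $\R$. If $|u(T)|\le1$, then $|z(t)|\le\sqrt D$ and $g_q(|z(t)|)\ge g_*$ throughout, so that
\[
|x(t)|\le\frac{\sqrt d}{1+t},\qquad |u(t)|\le e^{-g_*(T-t)} .
\]
It follows that $\int_0^T|z(t)|^2dt\le C$. Since $\partial_tu=g_q(|z|)u$ and $g_q(r)\geq1-Cr^2$, we obtain
\begin{equation}\label{eq:amplify}
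|u(0)|\le Ce^{-T}|u(T)|.
\end{equation}

\medskip\noindent{\bf Conclusion.}
Take $Mx=(x,0)$, $b_0=0$, $b_1=0$ and $w=(0,W)$, where $W=A\sqrt\rho$. Let $T=\kappa(\rho-B)$, with $B$ to be chosen. For each $k$, choose $u_k$ so that the amplifying trajectory from $(x_k,u_k)$ ends with $u(T)=y_k/W$. By \eqref{eq:amplify},
\[
\Big(\sum_ku_k^2r_k^{-2\nu}\Big)^{1/2}\le\frac{Ce^{-T}S}{W}\le\frac{Ce^{\kappa B}S}{G(\rho)} .
\]
So \eqref{eq:small} holds when $c$ is small enough, depending on $B$.

Place the writing step at the start of the first module, and the $q$th amplifying piece in the $q$th module. The resulting predictor interpolates the data. Its lengths satisfy $(\sum_qR_q^2)^{1/2}\le T/\kappa+C_1$, with $C_1$ independent of $B$. Hence
\[
\cC(f)\le(\rho-B+C_1)^2+\lambda(d+A^2\rho).
\]
For $B=C_1+\lambda(d+A^2)$ and $\rho\ge\max(1,B)$, the right side is at most $\rho^2$. This proves Theorem~\ref{th:interp}.\qed

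\section{Entropy of the Predictors of Given Cost}\label{app:entropy}

We prove Theorem~\ref{th:entropy}. For the lower bound, take a grid of $l^d$ points in $I$ with spacing $1/l$, and responses $\pm2\delta$. Then $S=2^{1+\nu}\delta\,l^\beta$. By Theorem~\ref{th:interp}, all $2^{l^d}$ sign patterns are realized in $\cF_\rho$, with $l\ge c(G(\rho)/\delta)^{1/\beta}$. No ball of radius $\delta$ contains two of these predictors, which gives the lower bound. The rest of this appendix proves the upper bound.

\medskip\noindent{\bf Unit fields.}
Call $v$ a \emph{unit field} if $v\in V_q$ and $\kappa_q\|v\|_{V_q}\le1$ for some $q$. With $L=\max_q\kappa_q^{-1}$, the reproducing property, \eqref{eq:lip} and the Sobolev embedding give
\[
|v|\le L,\qquad |Dv|\le1,\qquad |D^2v|\le C,\qquad\|v\|_{H^p}\le C .
\]
A unit field cannot stretch at nearly the maximal rate in two distant places. Precisely, there is $r_0$ such that
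\begin{equation}\label{eq:two}
|Dv(z)|+|Dv(z')|\le\tfrac32\qquad\text{whenever }|z-z'|\ge r_0 .
\end{equation}
Indeed, for unit vectors $a,e,a',e'$, the functionals $v\mapsto a^TDv(z)e$ and $v\mapsto a'^TDv(z')e'$ on $V_q$ have norm $\kappa_q$. Their inner product is bounded by a second derivative of the kernel at $z-z'$, and is thus at most $\kappa_q^2/8$ when $|z-z'|$ is large. Their sum then has norm at most $3\kappa_q/2$.

Let $\cD_t$ be the set of time-$t$ flows of time-dependent unit fields. These sets increase with $t$. If a predictor has total kinetic energy $E$, then reparametrization and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:duration}
\phi_m\circ\cdots\circ\phi_1\in\cD_{\kappa\sqrt E}.
\end{equation}
For $\phi\in\cD_t$, both $\phi$ and $\phi^{-1}$ are $e^t$-Lipschitz, and $|\phi-\id|\le Lt$. The function $\log\det D\phi$ is the integral of the divergence along trajectories, so it is $Ce^t$-Lipschitz.

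We use one regularity result \citep[Lemma 3.5 and Theorem 4.4]{BV}. If $p>D/2+1$ and $\int\|v(t)\|_{H^p}dt\le r$, then the flow $\phi(t)$ of $v$ satisfies $\|g\circ\phi(t)\|_{H^p}\le C_r\|g\|_{H^p}$ for all $g\in H^p$. Integrating the flow equation yields
\begin{equation}\label{eq:BV}
\|\phi-\id\|_{H^p}\le C\qquad(\phi\in\cD_1).
\end{equation}

\medskip\noindent{\bf Covering one unit of time.}
Say that a set $Z\subset\R^D$ has \emph{size} $K\ge1$ if, for every $r\in(0,1]$, it can be covered by at most $Kr^{-d}$ balls of radius $r$. The next lemma is a form of the estimates of \citet{BS} and \citet{Tr}. We give the proof because the dependence on $K$ matters.

\begin{lemma}\label{lem:linear}
If $Z$ has size $K$, then $\cH(\delta,\cD_1|_Z)\le CK^{\nu/\beta}\delta^{-d/\beta}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:BV}, it suffices to treat scalar functions $g$ with $\|g\|_{H^p}\le1$. Expand $g$ in compactly supported wavelets of regularity greater than $p$, normalized in $L^\infty$, with the scaling functions placed in level $l=0$ \citep{Me}. The wavelets of level $l$ have supports of diameter at most $C2^{-l}$, with bounded overlap. The vector of their coefficients has Euclidean norm at most $C2^{-l\nu}$. At most $n_l=CK2^{ld}$ of them meet $Z$.

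Define real numbers $J$ and $n$ by
\[
n=K2^{Jd}=2^{-2J\nu}\delta^{-2},\qquad\text{so that}\qquad n=K^{\nu/\beta}\delta^{-d/\beta}.
\]
Round the coefficients of level $l$ toward zero, to multiples of $\delta2^{-|l-J|}$. This changes $g$ by at most $C\delta$ on $Z$. The rounded coefficients of level $l$ are described by a vector $\xi\in\mathbb Z^{n_l}$, where
\[
n_l\le Cn2^{(l-J)d},\qquad\sum_i|\xi_i|\le\sum_i\xi_i^2\le m_l:=Cn2^{-2\nu(l-J)+2|l-J|}.
\]
For any $t>0$, the number of such vectors is at most
\[
e^{tm_l}\Big(\sum_{j\in\mathbb Z}e^{-t|j|}\Big)^{n_l}=e^{tm_l}\coth(t/2)^{n_l}.
\]
For each $\vartheta\in(0,1)$ we have $\log\coth(t/2)\le C_\vartheta t^{1-1/\vartheta}$ on $(0,\infty)$. Taking $t=(n_l/m_l)^\vartheta$ bounds the logarithm of the number of vectors by $C_\vartheta n_l^\vartheta m_l^{1-\vartheta}$.

Use a fixed $\vartheta$ close to $1$ for $l\le J$, and a fixed $\vartheta$ close to $0$ for $l>J$. Since $\nu>1$, the bounds decay geometrically in $|l-J|$ in both ranges, and their sum is at most $Cn$.
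\end{proof}

\medskip\noindent{\bf Folding the hyperplane.}
Below, a \emph{cube} is a unit cube of the lattice $\mathbb Z^d$ in the hyperplane $\R^d\times\{0\}$. The Lipschitz bound alone would allow the size of its image to grow like $e^{dt}$. The fact that the cube has codimension one gives a much smaller bound.

\begin{lemma}\label{lem:fold}
If $Q$ is a cube and $\phi\in\cD_t$, then $\phi(Q)$ has size $C(1+t)^De^{2t}$.
\end{lemma}

\begin{proof}
We may assume that $Q=I\times\{0\}$. We claim that, for $r\le1$, the $r$-neighborhood of $\phi(Q)$ has volume at most $C(1+t)^De^{2t}r$. The lemma then follows by counting disjoint balls of radius $r/2$ centered on $\phi(Q)$.

Let $P_a=[-1,2]^d\times[-a,a]$. The set $\phi(P_1)$ and the $1$-neighborhood of $\phi(Q)$ both lie in a ball of radius $C(1+t)$. This proves the claim for $r\ge e^{-2t}$.

If $r<e^{-2t}$, the $r$-neighborhood is contained in $\phi(P_a)$ with $a=re^t$, and $a<a_0:=e^{-t}$. Along each vertical segment of $P_{a_0}$, the Jacobian $\det D\phi$ varies by a bounded factor. Therefore
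\[
\operatorname{vol}\phi(P_a)\le C\frac a{a_0}\operatorname{vol}\phi(P_{a_0})\le Cre^{2t}(1+t)^D.\qedhere
\]
\end{proof}

\medskip\noindent{\bf Covering a flow on one cube.}
Let $T\ge1$ be an integer, and let $Q_t$ be the closed $Lt$-neighborhood of a cube $Q$ in $\R^D$. For unit fields $(v(t),\,0\le t\le T)$, define the \emph{deficit} at $Q$ by
\[
\ell_Q=\int_0^T\Big(1-\sup_{Q_t}|Dv(t)|\Big)dt\ \ge0 .
\]
By (H3), we can fix $\theta\in(0,1/2)$ with $(1-2\theta)d>2\nu$.

\begin{lemma}\label{lem:cube}
For $\ell\ge0$ and $\delta>0$, the restrictions to $Q$ of the time-$T$ flows with $\ell_Q\ge\ell$ have $\delta$-entropy at most $C(e^{T-\theta\ell}/\delta)^{d/\beta}$. The constant $C$ does not depend on $T$, $\ell$ or $Q$.
\end{lemma}

\begin{proof}
We cover one unit of time after another, as is done for the layers of a network by \citet{BFT}. Put
\[
\delta_j=(1-e^{-\theta})\,\delta\,e^{-T+\theta\ell+(1-2\theta)j},\qquad j=1,\dots,T .
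\]
Build a tree of maps $\Phi_j\in\cD_j$, starting from $\Phi_0=\id$. The children of $\Phi_{j-1}$ are the maps $\tilde\psi\circ\Phi_{j-1}$, where $\tilde\psi$ ranges over a subset of $\cD_1$ that is a $\delta_j$-net of $\cD_1$ for the supremum norm on $\Phi_{j-1}(Q)$. By Lemmas~\ref{lem:linear} and~\ref{lem:fold}, the logarithm of the number of leaves is at most
\[
C\sum_{j=1}^T(j^De^{2j})^{\nu/\beta}\delta_j^{-d/\beta}
\le C\Big(\frac{e^{T-\theta\ell}}\delta\Big)^{d/\beta}\sum_{j\ge1}j^{D\nu/\beta}e^{-j((1-2\theta)d-2\nu)/\beta}.
\]
The last series converges.

Now take a flow with $\ell_Q\ge\ell$. Let $\psi_j\in\cD_1$ be its piece from time $j-1$ to time $j$, and $\Psi_j$ its piece from time $j$ to time $T$. Descend the tree, choosing at step $j$ a child $\Phi_j$ within $\delta_j$ of $\psi_j\circ\Phi_{j-1}$ on $Q$. Both of these maps send $Q$ into $Q_j$.

Trajectories that are in $Q_j$ at time $j$ are in the convex set $Q_t$ at each time $t\ge j$. By Gronwall's lemma, the Lipschitz constant of $\Psi_j$ on $Q_j$ is at most
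\[
\exp\int_j^T\sup_{Q_t}|Dv(t)|\,dt\le e^{T-\max(j,\ell)}\le e^{T-(1-\theta)j-\theta\ell}.
\]
Hence $\Psi_{j-1}\circ\Phi_{j-1}$ and $\Psi_j\circ\Phi_j$ differ on $Q$ by at most $(1-e^{-\theta})\delta e^{-\theta j}$. Summing over $j$ shows that the flow $\Psi_0$ is within $\delta$ of the leaf $\Phi_T$.
\end{proof}

\medskip\noindent{\bf Covering the predictors.}
Write $G=G(\rho)$, and let $f\in\cF_\rho$ have kinetic energy $E$. Conjugating the flows by a Euclidean motion does not change the cost. We may thus assume that
\[
f(x)=w^T\phi(Mx,0)+b_1,
\]
where $M$ is now a $d\times d$ matrix. By \eqref{eq:duration}, $\phi\in\cD_T$ with $T=\lceil\kappa\max(\sqrt E,\rho/2)\rceil$.

Since $\sqrt E\le\rho-\lambda|w|^2/(2\rho)$, we have
\[
|w|e^{\kappa\sqrt E}\le e^{\kappa\rho}\sup_{W\ge0}We^{-\kappa\lambda W^2/(2\rho)}\le CG .
\]
Also $|w|e^{\kappa\rho/2}\le C\rho e^{\kappa\rho/2}\le CG$. Therefore
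\begin{equation}\label{eq:gain}
|w|\le W_T:=CGe^{-T}.
\end{equation}
There are at most $C\rho$ values of $T$, so we may fix one of them.

The points $(Mx,0)$ lie in a fixed family $\mathcal Q$ of at most $C\rho^d$ cubes. Let $Q^*\in\mathcal Q$ have the smallest deficit for the flow defining $\phi$. For $Q\in\mathcal Q$, the sets $Q_t$ and $Q_t^*$ are at distance at least $r_0$ as long as $2Lt\le\operatorname{dist}(Q,Q^*)-r_0$. By \eqref{eq:two},
\[
\ell_Q\ge\frac{\ell_Q+\ell_{Q^*}}2\ge\ell(Q,Q^*):=\frac14\min\Big\{T,\frac{(\operatorname{dist}(Q,Q^*)-r_0)_+}{2L}\Big\}.
\]
Since $T\ge\kappa\rho/2$,
\[
\sum_{Q\in\mathcal Q}e^{-\theta\ell(Q,Q^*)d/\beta}\le C+C\rho^de^{-cT}\le C .
\]
For each choice of $Q^*$, apply Lemma~\ref{lem:cube} separately on every cube, with precision $\delta/W_T$. This covers the maps $\phi$ on the union of the cubes, with entropy at most
\[
\log\#\mathcal Q+C\sum_{Q\in\mathcal Q}\Big(\frac{W_Te^{T-\theta\ell(Q,Q^*)}}\delta\Big)^{d/\beta}\le C\Big(\frac G\delta\Big)^{d/\beta}.
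\]

It remains to discretize $M$, $w$ and $b_1$. These parameters are bounded by $C\rho^2$. By \eqref{eq:gain} and the bound $|\phi|\le C\rho$ on the cubes, $f$ is $CG$-Lipschitz in each of them. Nets of logarithmic cardinality $C\log(2G/\delta)$, chosen within the ranges of these parameters, thus give an error of at most $\delta$. Replacing $\phi$ by its approximation adds at most $W_T\cdot\delta/W_T=\delta$. Hence $\cH(2\delta,\cF_\rho)\le C(G/\delta)^{d/\beta}$, which proves Theorem~\ref{th:entropy}.\qed

\section{Statistical Behavior of Minimizers}\label{app:stat}

We prove Theorems~\ref{th:threshold}--\ref{th:general}. We write $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ for the empirical norm and inner product, and $\bar y$ for the mean response. Define $\rho_N$ by
\[
G(\rho_N)=N^{\beta/d},\qquad\text{so that}\qquad \rho_N\sim\gamma\log N\quad\text{and}\quad\tau_N\rho_N^2\to\se^2 .
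\]

We begin with three remarks. First, a flow moves points by at most its length, so that
\begin{equation}\label{eq:osc}
\osc_If\le C|w|\,\cC(f)^{1/2}.
\end{equation}
In particular, $\sup_I|f|\le C\rho^2$ on $\cF_\rho$.

Second, $b_1$ is unpenalized, so a minimizer has empirical mean $\bar y$ and takes the value $\bar y$ somewhere in $I$. We work on the event $|\bar y|\le\sup|f_0|+1$, which has high probability. A minimizer of cost at most $\rho^2$ then belongs to $\cF_\rho$ whenever $\rho\ge\sup|f_0|+1$.

Third, every smooth function $g$ on $I$ is a predictor. It suffices to use a smooth, compactly supported field equal to $(0,g(x))$ on $I\times[-\sup|g|,\sup|g|]$. So there are predictors with arbitrarily small $\cR$, and the infimum in Theorem~\ref{th:threshold}(ii) tends to zero with $\tau$.

\medskip\noindent{\bf Three consequences of the capacity bounds.}
The following lemmas assume (H1)--(H3).

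\begin{lemma}\label{lem:fit}
For every $\alpha>0$ there is $B$ such that, for large $N$ and with probability at least $1-\alpha$, the data are interpolated at cost at most $(\rho_N+B)^2$. On this event, every minimizer for every $\tau$ satisfies
\begin{equation}\label{eq:compare}
\cL_N(\hat f)+\tau\,\cC(\hat f)\le\tau(\rho_N+B)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (H1), $\mathbb P(r_k<r)\le CNr^d$ for $r\le1$. Since $d>2\nu$,
\[
\mathbb E\,r_k^{-2\nu}\le1+\int_1^\infty\min\big(1,CNt^{-d/(2\nu)}\big)dt\le CN^{2\nu/d}.
\]
Thus $\mathbb ES^2\le CN^{2\beta/d}$. Also $\max_k|y_k|\le C\sqrt{\log N}$ with high probability. Since $G(\rho_N+B)\ge e^{\kappa B}N^{\beta/d}$, Markov's inequality shows that Theorem~\ref{th:interp} applies with $\rho=\rho_N+B$, with the required probability, when $B$ is large.
\end{proof}

\begin{lemma}\label{lem:uniform}
For every $\eta\in(0,1)$ there is $a>0$ such that, with high probability, all $f\in\cF_{(1-\eta)\rho_N}$ satisfy
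\begin{equation}\label{eq:uniform}
|\cR_N(f)-\cR(f)|+|\cL_N(f)-\se^2-\cR(f)|\le N^{-a}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\cL_N(f)=\|\varepsilon\|_N^2-2\langle\varepsilon,f-f_0\rangle_N+\cR_N(f)$, and $\|\varepsilon\|_N^2=\se^2+O_{\mathbb P}(N^{-1/2})$. Take $\delta=N^{-\eta/8}$. By Theorem~\ref{th:entropy}, and since $d/\beta<2$, the class contains a $\delta$-net of logarithmic cardinality at most $CN^{1-\eta/4}$.

For $g$ in the net, $|g-f_0|\le C\log^2N$. So $\cR_N(g)-\cR(g)$ and $\langle\varepsilon,g-f_0\rangle_N$ are averages of independent, centered, sub-Gaussian variables with parameter $C\log^4N$. Each exceeds $N^{-\eta/16}$ in absolute value with probability at most $2\exp(-cN^{1-\eta/8}/\log^8N)$. A union bound controls the net. Passing from the net to the class costs $O_{\mathbb P}(\delta\log^2N)$, so we can take $a=\eta/20$.
\end{proof}

The third lemma excludes benign overfitting. Its counting argument is the one behind the space lower bound for approximate membership testers \citep{Ca}: a set of small measure that contains many sample points takes many bits per point to describe.

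\begin{lemma}\label{lem:harm}
For fixed $B\geq0$ and $\eta\in(0,1)$ there is $c>0$ such that, with high probability, every $f\in\cF_{\rho_N+B}$ with $\cL_N(f)\le(1-\eta)\se^2$ satisfies $\cR(f)\ge c$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of indices $k$ with $|f(x_k)-f_0(x_k)|>3\delta$. If $\#\Lambda\le\alpha N$, restricting the sum to $k\notin\Lambda$ and using the Cauchy--Schwarz inequality gives
\[
\cL_N(f)^{1/2}\ge\big(\|\varepsilon\|_N^2-\sqrt\alpha\,\|\varepsilon^2\|_N\big)_+^{1/2}-3\delta .
\]
Fix $\alpha,\delta\in(0,1)$ so small that, with high probability, the right side exceeds $\se\sqrt{1-\eta}$. Then $\#\Lambda>\alpha N$ for every $f$ under consideration.

By Theorem~\ref{th:entropy}, $\cF_{\rho_N+B}$ contains a nonrandom $\delta$-net with at most $e^{C_1N}$ elements. For $g$ in the net, let $U_g=\{|g-f_0|>2\delta\}$. If $\mu(U_g)\le\zeta<1$, the probability that $U_g$ contains more than $\alpha N$ inputs is at most $2^N\zeta^{\alpha N}$. Choose $\zeta$ with $2e^{C_1}\zeta^\alpha=1/2$. With probability at least $1-2^{-N}$, every $U_g$ that contains more than $\alpha N$ inputs then has measure greater than $\zeta$.

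Take $g$ within $\delta$ of $f$. The set $U_g$ contains $x_k$ for all $k\in\Lambda$, so $\mu(U_g)>\zeta$. Since $|f-f_0|>\delta$ on $U_g$, we obtain $\cR(f)\ge\delta^2\zeta$.
\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{th:threshold}.}
For (i), work on the event of Lemma~\ref{lem:fit}, applied with $\alpha/2$. By \eqref{eq:compare}, for large $N$ we have $\hat f\in\cF_{\rho_N+B}$ and $\cL_N(\hat f)\le(1-\eta/2)\se^2$. Lemma~\ref{lem:harm} gives $\cR(\hat f)\ge c$.

For any fixed $\eta'\in(0,1)$, the same bound on $\cL_N(\hat f)$ is incompatible with \eqref{eq:uniform}. So $\cC(\hat f)>(1-\eta')^2\rho_N^2$ by Lemma~\ref{lem:uniform}. Returning to \eqref{eq:compare},
\[
\cL_N(\hat f)\le\tau_N\big((\rho_N+B)^2-(1-\eta')^2\rho_N^2\big)\le3\eta'\se^2
\]
for large $N$. This is at most $\alpha$ when $\eta'$ is small.

For (ii), fix a predictor $f_1$ with $\cR(f_1)\le\eta\se^2/4$. With high probability, $\cL_N(f_1)\le(1+\eta/2)\se^2$. Comparing $\hat f$ with $f_1$ gives
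\begin{equation}\label{eq:above}
\cC(\hat f)\le\cC(f_1)+(1+\eta/2)\se^2/\tau\le(1-\eta')^2\rho_N^2
\end{equation}
for large $N$, where $\eta'>0$ depends only on $\eta$.

The infimum in (ii) can be restricted to predictors with $\cR(f)+\tau\cC(f)\le\cR(f_1)+\tau\cC(f_1)$ that have the same $\mu$-mean as $f_0$. These obey the same cost bound, and so belong to $\cF_{(1-\eta')\rho_N}$. Applying \eqref{eq:uniform} to both sides of
\[
\cL_N(\hat f)+\tau\cC(\hat f)\le\cL_N(f)+\tau\cC(f)
\]
proves (ii), after decreasing $a$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:rate}.}
The upper bound follows from Theorem~\ref{th:threshold}(ii) by taking $f=f_0$. For the lower bounds, put $\gamma_1=\gamma/2$ and $\gamma_2=2\gamma$. By Lemmas~\ref{lem:fit} and~\ref{lem:uniform}, we may assume \eqref{eq:compare} and the following two properties:
\begin{enumerate}[label=(P\arabic*),wide]
\item the data are interpolated at cost at most $(\gamma_2\log N)^2$;
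\item \eqref{eq:uniform} holds on $\cF_{\gamma_1\log N}$.
\end{enumerate}
Set $\tau'=\se^2/(2\gamma_2^2\log^2N)$ and $\eta=\gamma_1^2/(8\gamma_2^2)$. Fix a predictor $f_1$ such that $\cL_N(f_1)\le(1+\eta)\se^2$ with high probability.

If $\tau\le\tau'$, then (P1) gives $\cL_N(\hat f)\le\se^2/2$. If $\tau>\tau'$ and $\cC(\hat f)>(\gamma_1\log N)^2$, comparison with $f_1$ gives
\[
\cL_N(\hat f)\le(1+\eta)\se^2-\tau'\big((\gamma_1\log N)^2-\cC(f_1)\big)=(1-3\eta+o(1))\se^2 .
\]
Thus, for large $N$, every minimizer satisfies one of the alternatives
\begin{equation}\label{eq:dichotomy}
\cL_N(\hat f)\le(1-\eta)\se^2,\qquad\text{or}\qquad\tau>\tau'\ \text{ and }\ \hat f\in\cF_{\gamma_1\log N}.
\end{equation}
In the first case, $\cR(\hat f)\ge c$ by \eqref{eq:compare} and Lemma~\ref{lem:harm}.

In the second case, let $s_0>0$ be the standard deviation of $f_0$ under $\mu$. We may assume that $\cR(\hat f)^{1/2}\le s_0/2$. Then $\osc_I\hat f\ge s_0/2$ and $\|\hat f-\bar y\|_{L^2(\mu)}\le C$. With $t=N^{-a/2}$, consider
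\[
f_t=\bar y+(1-t)(\hat f-\bar y),
\]
which is obtained by replacing $w$ with $(1-t)w$ and adjusting $b_1$. This predictor belongs to $\cF_{\gamma_1\log N}$, and $\cC(f_t)\le\cC(\hat f)-\lambda t|w|^2$. Minimality and (P2) give
\[
\tau\lambda t|w|^2\le\cR(f_t)-\cR(\hat f)+2N^{-a}\le Ct\,\cR(\hat f)^{1/2}+Ct^2 .
\]
Hence
\begin{equation}\label{eq:bias}
\cR(\hat f)^{1/2}\ge\frac{c|w|^2}{\log^2N}-CN^{-a/2}.
\end{equation}
By \eqref{eq:osc}, $|w|^2\ge c/\cC(\hat f)\ge c/\log^2N$, which proves the bound $c(\log N)^{-8}$.

If $f_0$ is a predictor, comparison with it and (P2) give $\cC(\hat f)\le\cC(f_0)+2N^{-a}/\tau'\le C$. Then $|w|\ge c$, and \eqref{eq:bias} gives the bound $c(\log N)^{-4}$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:local}.}
The existence proof of \citet[Appendix A]{LY} applies under the constraint, because the cost is lower semicontinuous for the convergence used there. With high probability, $\check f$ lies in a fixed class $\cF_{\rho'}$. This class is uniformly bounded, and by Theorem~\ref{th:entropy} its entropy is at most $C\delta^{-d/\beta}$ for all $\delta>0$, with $d/\beta<2$.

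For such a class and sub-Gaussian noise, \citet[Lemma 8.4]{vdG} gives, uniformly over the class,
\[
|\langle\varepsilon,f-f_0\rangle_N|\le O_{\mathbb P}(N^{-1/2})\,\|f-f_0\|_N^{1-d/(2\beta)}.
\]
By Young's inequality, the right side is at most $\cR_N(f)/4+O_{\mathbb P}(e_N)$. Comparing $\check f$ with $f_0$ therefore yields
\[
\tfrac12\cR_N(\check f)+\tau\,\cC(\check f)\le\tau\,\cC(f_0)+O_{\mathbb P}(e_N).
\]
Since $\tau/e_N\to\infty$, with high probability we have $\cC(\check f)<\rho^2$ and $\cR_N(\check f)\le C\tau$. The cost is continuous in the norm of the parameters, so $\check f$ is a local minimizer for this norm.

Finally, $\cF_{\rho'}$ contains an $e_N^{1/2}$-net of logarithmic cardinality at most $CNe_N$. For each element $g$ of the net, Bernstein's inequality gives $\mathbb P(\cR(g)>2\cR_N(g)+t)\le e^{-cNt}$. Taking for $t$ a large multiple of $e_N$ shows that $\cR\le C(\cR_N+e_N)$ on $\cF_{\rho'}$, with high probability.\qed

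\medskip\noindent{\bf Proof of Theorem~\ref{th:general}.}
Let $w$ denote the linear part of $A_m$, and define $\cF_\rho$ as before. Smooth functions are still predictors. We verify that (P1) and (P2) hold with high probability for some constants $0<\gamma_1\le\gamma_2$.

With high probability, $\min_kr_k\ge N^{-3/d}$ and $\max_k|y_k|\le C\sqrt{\log N}$, so that $S\le N^C$. Pad the inputs with zeros to dimension $d_1-1$, and apply Theorem~\ref{th:interp} in that dimension with a single module. Take the other diffeomorphisms to be the identity, and let the inner affine modules pass the output coordinate along, at bounded cost. This proves (P1).

A predictor of cost at most $\rho^2$, with $\rho\ge1$, is $Ce^{C\rho}$-Lipschitz. In place of \eqref{eq:osc}, it satisfies $\osc_If\le C|w|\rho^m$. The classical bound for Lipschitz functions gives $\cH(\delta,\cF_\rho)\le(Ce^{C\rho}/\delta)^d$ for $\delta\le1$. For $\delta=N^{-1/(4d)}$ and $\gamma_1$ small, the entropy of $\cF_{\gamma_1\log N}$ is thus at most $N^{1/2}$. The functions of this class are bounded by a power of $\log N$, so the proof of Lemma~\ref{lem:uniform} gives (P2).

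For $\tau\ge C/\log^2N$ with $C$ large, the first inequality in \eqref{eq:above} places $\hat f$ in $\cF_{\gamma_1\log N}$. The proof of Theorem~\ref{th:threshold}(ii) then applies unchanged.

The alternative \eqref{eq:dichotomy} used only (P1) and (P2). In its first case,
\[
\cR_N(\hat f)^{1/2}\ge\|\varepsilon\|_N-\cL_N(\hat f)^{1/2}\ge c .
\]
In its second case, we have $\cC(\hat f)\le C$ as before, so $\osc_I\hat f\le C|w|$. The argument leading to \eqref{eq:bias} then gives $\cR(\hat f)\ge c(\log N)^{-4}$, and (P2) transfers this bound to $\cR_N(\hat f)$.\qed

\end{document}
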